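# Low-Degree Lower Bounds with a Sharp Rate for Online Tensor Completion under the t-SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online completion algorithm TOUCAN runs an iterative least-squares solve for every incoming $d_1\times d_3$ slice. We ask how short this solve can be when the weights are Gaussian and each entry is observed independently with probability $p>\rho=r/d_1$, where $r$ is the tubal rank. We study methods of degree $J$ in the sampling mask. These include $J$ steps of any linear iteration whose coefficients and preconditioners are fixed before the slice arrives.

For every free submodule, such a method has relative mean-square error at least $(1-\rho)\vartheta^J/(e(J+1))$, where $\vartheta=\rho(1-p)/(p(1-\rho))$. Under logarithmic oversampling, half of this bound holds for conjugate gradients with high probability, provided $\vartheta^J\ge (rd_3)^{-1/3}$. Low degree also limits learning. If every $J$ entries of a slice are linearly independent, a degree-$J$ update reduces a small submodule error $\epsilon$ by only $O(\epsilon^2)$ on average. For long tubes with weakly correlated entries, we find the optimal weight error exactly in the limit, and the optimal reduction up to a factor independent of $J\ge3$.

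## I. Introduction

Sensor arrays and dynamic imaging systems deliver a tensor one slice at a time, often with most entries missing. When the tensor has low tubal rank in the t-SVD algebra [2], its slices lie in a low-dimensional free submodule. The TOUCAN algorithm of Gilman, Tarzanagh and Balzano [1] tracks this submodule. It fits weights to the observed part of each slice and then takes a gradient step on a product of Grassmannians.

With arbitrary missing entries, the fit couples all frequencies and is computed by conjugate gradients (CG). The iteration count $J$ multiplies the cost of the whole algorithm. It is shown in [1, Sec. IV-D] that $J=O(\log(1/\tau))$ suffices for tolerance $\tau$, given incoherence and logarithmic oversampling. Local linear convergence of the submodule is proved in [1, Sec. IV-G] for sampled tubes and exactly computed weights.

These results leave two questions. Could a favorable submodule, a preconditioner or a trained solver shorten the inner loop? Could an update contract the submodule error linearly without an accurate inner solve?

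We answer both for Gaussian weights, random entry sampling and methods of bounded degree in the mask. The first answer is a lower bound that holds for *every* submodule at every size. It depends only on the ratio of the odds $\rho/(1-\rho)$ and $p/(1-p)$. Its proof rests on the fact that a low-degree solver is the average, over random subsamples, of another solver that sees too few entries to succeed. Averaging removes only a limited part of that solver's error.

The second answer applies when every $J$ entries of a slice are linearly independent. A degree-$J$ statistic then carries a bounded amount of information about the submodule, even without noise, and a single update cannot contract small errors by a fixed factor. Explicit and random submodules with long tubes attain the exponential rate in both bounds.

### A. Organization of this paper

- Section II fixes notation and defines degree.
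- Section III reviews earlier work.
- Section IV states the lower bounds.
- Section V gives matching examples.
- Section VI discusses limitations. The longer proofs are in the appendices.

## II. Preliminaries

### A. Notation

Let $1\le r<d_1$, $N=d_1d_3$, $R=rd_3$ and $\rho=R/N$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For $S\subseteq[N]$, the subscript $S$ selects rows, and $\delta^S=\prod_{i\in S}\delta_i$. For $p,\lambda\in(0,1)$ and an integer $J\ge1$, put

$$
\vartheta(\lambda)=\frac{\lambda(1-p)}{p(1-\lambda)},\qquad V_J(\lambda)=\frac1{1-\lambda}\sum_{j=1}^J\vartheta(\lambda)^{-j}.
$$

We abbreviate

$$
\vartheta=\vartheta(\rho),\qquad V_J=V_J(\rho),\qquad b_J=\frac{1-\rho}{e(J+1)}\,\vartheta^J .
$$

If $p>\lambda$, summing the geometric series gives

$$
\frac{\vartheta(\lambda)^{-J}}{1-\lambda}\le V_J(\lambda)<\frac{p}{p-\lambda}\,\vartheta(\lambda)^{-J}. \tag{1}
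$$

### B. Free submodules

We represent an orthonormal tensor $\mathcal U\in\mathbb R^{d_1\times r\times d_3}$ by its block-circulant matrix $U\in\mathbb R^{N\times R}$. Then $U^\top U=I$, and the t-product with a slice of weights unfolds to $Uw$. The unitary DFT along the tubes makes $U$ block diagonal, with faces $\bar U_k\in\mathbb C^{d_1\times r}$. Write $P=UU^\top$ and $u_i=U^\top e_i$.

The tangent space $\mathcal T$ at $U$ consists of the block-circulant $N\times R$ matrices $\Theta$ with $U^\top\Theta=0$. It has dimension $n=d_3r(d_1-r)$, and $\Pi_{\mathcal T}$ denotes the Frobenius-orthogonal projection onto it. Nearby submodules have the bases

$$
U_\Theta=(U+\Theta)(I+\Theta^\top\Theta)^{-1/2},\qquad \Theta\in\mathcal T .
$$

The singular values of $\Theta$ are the tangents of the principal angles. Thus $\|\Theta\|_F^2$ agrees to leading order with the error $\epsilon_t$ of [1], which sums their squared sines.

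We also need the restricted eigenvalue

$$
\rho_J(U)=\min_{1\le|S|\le J}\lambda_{\min}(U_SU_S^\top)\le\rho .
$$

It is positive exactly when every $J$ rows of $U$ are linearly independent.

### C. Degree in the mask

Let $\delta\in\{0,1\}^N$ mark the observed entries of $x\in\mathbb R^N$, and let $D=\operatorname{diag}(\delta)$.

**Definition II.1.** A map $\phi(\delta,x)$ into a Euclidean space has *degree at most $J$* if

$$
\phi(\delta,x)=\sum_{|S|\le J}\delta^S c_S(x_S)
$$

for Borel functions $c_S$ of at most polynomial growth.

The $c_S$ may be nonlinear and may depend on $U$ in any way. The data $Dx$ have degree one. Fixed linear maps do not raise the degree, multiplication by $D$ raises it by at most one, and a bilinear product has at most the sum of the degrees of its factors.

Consequently, $J$ steps of the Richardson, Chebyshev or heavy-ball iteration have degree at most $J$. This remains true with a different preconditioner at every step, provided all coefficients and preconditioners are chosen before the slice arrives.

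## III. Related Work

### A. Grassmannian tracking

The convergence analysis of [1] extends that of Balzano and Wright [3]. Zhang and Balzano [4] give further one-step guarantees for matrices. These analyses assume exact least-squares weights. The CG estimate in [1] is an upper bound derived from the conditioning of sampled rows, as in [5]; see also [6].

### B. Iteration complexity of least squares

Oracle lower bounds use a hard matrix or a hard distribution of matrices [7], [8]. Average-case results treat a given spectral law [9] or a Gaussian design [10].

The closest work is by Lacotte and Pilanci [11]. They show that the optimal first-order method preconditioned by a Haar or randomized Hadamard sketch has limiting error of order $\vartheta^J$. The constant $\vartheta$ and its derivation from orthogonal polynomials are therefore known for those ensembles. Our contribution is that it bounds *every* orthonormal matrix at finite size, and methods well beyond Krylov iterations. A bound on the condition number would not imply this, since clustering or preconditioning can make an ill-conditioned system easy.

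### C. Frames with random erasures

Haikin, Zamir and Gavish observed Wachter's MANOVA law in subsets of deterministic frames [12] and proved universal bounds on low-order moments [13]. Farrell [14] and Kunisky [15] proved limit theorems for incoherent frames. Lemma D.1 is a version of their results, included for completeness.

### D. Low-degree methods

Low-degree estimation bounds were developed by Schramm and Wein [16], and Definition II.1 is a form of coordinate degree [17]. The subsampling identity in Appendix A is a known consequence of the Hoeffding decomposition [18], used for biased cubes in [19]. Extrapolation in the sampling rate also appears in an argument of Bourgain and Tzafriri; see [20]. The last step in the proof of Theorem IV.6 follows the van Trees argument [21].

## IV. Lower Bounds

### A. Model

**A1.** The slice is $x=Uw$, with $w\sim\mathcal N(0,I_R)$.

**A2.** The $\delta_i$ are independent Bernoulli$(p)$ variables, independent of $w$, and $\rho\le p<1$.

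Assumption A1 is the data model used for the convergence analysis in [1]. When computing weights, we grant the solver the true $U$. The normal equations are then

$$
H\hat w=U^\top Dx,\qquad H=U^\top DU .
$$

This is the system of [1, Sec. IV-D], up to a unitary change of basis.

### B. Computing the weights

**Theorem IV.1.** *Let $U\in\mathbb R^{N\times R}$ be any matrix with orthonormal columns, and let $\hat w$ have degree at most $J$.*

*(a) Under A1 and A2,*

$$
\frac1R\,\mathbb E\|\hat w-w\|^2\ \ge\ b_J=\frac{1-\rho}{e(J+1)}\left(\frac{\rho(1-p)}{p(1-\rho)}\right)^{J}.
$$

*(b) Assume A1, and observe instead an independent, uniformly random set of exactly $m$ entries. For every integer $k$ with $J\le k\le m\le N-J$,*

$$
\frac1R\,\mathbb E\|\hat w-w\|^2\ \ge\ \Big(1-\frac kR\Big)\prod_{i=0}^{J-1}\frac{(k-i)(N-m-i)}{(m-i)(N-k-i)} .
$$

The proof is in Appendix A.

**Remark IV.2.** By part (a), relative root-mean-square error $\tau$ requires

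$$
J\log\frac1\vartheta+\log(J+1)\ \ge\ 2\log\frac1\tau-\log\frac e{1-\rho}.
$$

The same bound applies to an imputed slice $\hat x$, because $\|\hat x-x\|\ge\|U^\top\hat x-w\|$. Earlier independent slices cannot help, since we may condition on them.

### C. Conjugate gradients

CG chooses its scalars from the data, so it needs a separate argument. Let $w_J$ be its $J$th iterate from zero, with a deterministic preconditioner $M\succ0$ applied to the residuals. We normalize $\|M\|=1$, which does not affect the iterates. Put

$$
K=\big(\mathbb E\|H/p\|^{4J}\big)^{1/(4J)}\in[1,1/p],\qquad \ell=\max_i\|u_i\|^2 .
$$

**Theorem IV.3.** *Assume A1 and A2. For every $\kappa\ge1$,*

$$
\Pr\Big[\lambda_{\min}(MH)\ge\frac p\kappa\ \text{ and }\ \frac{\|w_J-w\|^2}{R}\le\frac{b_J}2\Big]\le\frac{24(J+1)^4\,[K(1+\kappa)]^{4J}}{R\,b_J^2}. \tag{2}
$$

*In particular, suppose that $M=I$, $p\ge16\,\ell\log R$ and $\vartheta^J\ge R^{-1/3}$. Then $\|w_J-w\|^2>Rb_J/2$ with probability at least $1-R^{-1/3+o(1)}$ as $R\to\infty$.*

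The condition on $p$ is a coherence-times-logarithm condition of the kind imposed in [1]. The proof is in Appendix B.

**Remark IV.4.** A high-probability bound for all submodules needs some restriction on the precision. Take $d_1=2r$, and let $\mathcal U$ have first frontal face $[I;I]/\sqrt2$ and all other faces zero. Then $H$ is diagonal with entries in $\{0,\frac12,1\}$. If $1-p=R^{-2/3}$, no entry vanishes with probability $1-o(1)$. CG is then exact after two steps, although $\vartheta^2\asymp R^{-4/3}$.

### D. Batch methods

Theorem IV.1 also limits the local speed of batch completion. In this subsection only, let $x_0$ be a vectorized $d_1\times d_2\times d_3$ tensor whose Fourier faces all have rank $r<\min(d_1,d_2)$. Set $N=d_1d_2d_3$, $R=d_3r(d_1+d_2-r)$ and $\rho=R/N$. Let the columns of $U$ be an orthonormal basis of the tangent space at $x_0$ to the tensors of tubal rank $r$.

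Consider any iteration

$$
y_0=x_0,\qquad g_j=D(x-y_{j-1}),\qquad y_j=\Phi_j(g_1,\dots,g_j),
$$

where each $\Phi_j$ is independent of the mask, is differentiable at $0$, and satisfies $\Phi_j(0)=x_0$. Examples include fixed-step factored gradient descent and iterative hard thresholding, with or without momentum.

**Corollary IV.5.** *Assume A2, and let the true tensor be $x=x_0+sUw+o(s)$ with $w\sim\mathcal N(0,I_R)$. Then*

$$
\liminf_{s\to0}\frac{\mathbb E\|y_J-x\|^2}{s^2R}\ge b_J .
$$

*Proof.* By the chain rule and induction, $(y_j-x_0)/s$ converges pointwise to a function of $(\delta,Uw)$ of degree at most $j$. Apply Fatou's lemma and Remark IV.2. ∎

### E. Updating the submodule

Now let $U$ be the current estimate. The slice comes from an unknown nearby submodule, so A1 becomes $x=U_\Theta w$. An update computes a step $\Xi(\delta,x)\in\mathcal T$ and moves to $U_\Xi$. We measure its error by $\|\Theta-\Xi\|_F^2$.

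For example, the gradient step $\Pi_{\mathcal T}[D(x-U\hat w)\hat w^\top]$, with a preset step size, has degree at most $2J_0+1$ when $\hat w$ has degree at most $J_0$.

Fix an orthonormal basis $E_1,\dots,E_n$ of $\mathcal T$. Draw the coordinates of $\Theta$ independently and uniformly from $[-h,h]$, and let

$$
\epsilon=\mathbb E\|\Theta\|_F^2=nh^2/3 .
$$

**Theorem IV.6.** *Assume A2, and suppose that $\rho_J(U_\Theta)\ge\lambda>0$ throughout this cube. Every step $\Xi$ of degree at most $J$ satisfies*

$$
\mathbb E\|\Theta-\Xi\|_F^2\ \ge\ \Big(1-\frac{3V_J(\lambda)\,\epsilon}{n}\Big)\,\epsilon .
$$

By continuity, the hypothesis holds for any positive $\lambda<\rho_J(U)$ once $h$ is small. The proof is in Appendix C.

**Remark IV.7.** The guarantee of [1, Sec. IV-G] contracts the expected error by a fixed factor $1-\alpha$. By (1), for $p>\lambda$, such a contraction in the present setting requires

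$$
J\log\frac1{\vartheta(\lambda)}\ \ge\ \log\frac{\alpha n(p-\lambda)}{3p\,\epsilon}.
$$

This holds even if the update never estimates the weights.

## V. Matching Examples

Fix $d_1$ and $r$, and let $d_3\to\infty$. Call a sequence of submodules *spread* if

$$
\eta:=\max_{i,j}|P_{ij}-\rho\,1_{i=j}|\to0 .
$$

Gershgorin's theorem gives $\rho_J(U)\ge\rho-J\eta$.

**Proposition V.1.**

*(a) Let $d_3>\max(d_1,3)$ be prime. Let $F\in\mathbb R^{d_1\times r}$ have orthonormal columns and rows of equal norm. The faces*

$$
\bar U_k=\operatorname{diag}\big(e^{2\pi\mathrm i\,ak^3/d_3}\big)_{a=1}^{d_1}\,F,\qquad k\in\mathbb Z_{d_3},
$$

*define a real submodule with $\eta\le2\rho/\sqrt{d_3}$.*

*(b) Suppose the ranges of the faces are uniformly distributed and independent, subject to conjugate symmetry. Then $\eta=O(\sqrt{\log N/d_3})$ with probability tending to one.*

*Proof.* In (a), $F$ exists by the Schur–Horn theorem. The phase is odd in $k$, so the tensor is real. The entry of $P$ in position $((a,s),(b,s'))$ is

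$$
(FF^\top)_{ab}\,\frac1{d_3}\sum_k e^{2\pi\mathrm i[(a-b)k^3+(s-s')k]/d_3}.
$$

For $a=b$ this equals $\rho\,1_{s=s'}$. For $a\ne b$, Weil's bound for cubic polynomials [22] limits the modulus of the sum to $2\sqrt{d_3}$, and $|(FF^\top)_{ab}|\le\rho$.

In (b), $\mathbb E P=\rho I$, and each entry of $P$ is a sum of at most $d_3$ independent terms bounded by $2/d_3$. Apply Hoeffding's inequality and a union bound. ∎

**Theorem V.2.** *Fix $J$ and $\rho<p<1$, and consider a spread sequence in the model of Section IV.*

*(a) The infimum of $\mathbb E\|\hat w-w\|^2/R$ over solvers of degree at most $J$ converges to $1/(1+V_J)$. An unpreconditioned polynomial iteration attains this limit.*

*(b) For unpreconditioned CG, $\|w_J-w\|^2/R$ converges in probability to a constant at most $\vartheta^J/\lambda_-$, where $\lambda_-=(\sqrt{p(1-\rho)}-\sqrt{\rho(1-p)})^2$.*

*(c) Let $J\ge3$. For all large $d_3$, and then for all sufficiently small $h$,*

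$$
\frac{p^2(p-\rho)^2\vartheta^2}{4\rho}\cdot\frac{\epsilon^2}{n\vartheta^{J}}\ \le\ \sup_{\deg\Xi\le J}\big(\epsilon-\mathbb E\|\Theta-\Xi\|_F^2\big)\ \le\ \frac{3p}{p-\rho}\cdot\frac{\epsilon^2}{n\vartheta^{J}} .
$$

The proof is in Appendix D.

**Remark V.3.** By (1), the limit in (a) is at most $e(J+1)b_J$. The base $\vartheta$ in Theorem IV.1 therefore cannot be increased.

For a numerical comparison, take $d_1=100$, $r=3$ and $p=0.2$, as in a synthetic experiment of [1], and ask for relative root-mean-square error $10^{-6}$. Every submodule requires degree at least 12. Degree 14 suffices for spread submodules with long enough tubes.

## VI. Discussion & Future Work

Among methods of bounded degree, no submodule and no preconditioner achieves a better mean-square rate than $\vartheta$. On spread submodules, the CG solver already used in TOUCAN attains this rate in the long-tube limit.

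These are not running-time bounds for unrestricted algorithms. They do not cover direct factorizations, general mask-dependent preconditioners, or weights with additional structure such as sparsity. Theorem IV.6 concerns one step. It does not cover the data-dependent greedy step size of [1] or the adaptive scalars of CG.

It would be useful to extend Theorem IV.6 to such rules and to whole trajectories. We also do not know whether $b_J$ in Theorem IV.1(a) can be replaced by $1/(1+V_J)$ for every submodule.

## References

[1] K. Gilman, D. A. Tarzanagh and L. Balzano, "Grassmannian optimization for online tensor completion and tracking with the t-SVD," *IEEE Trans. Signal Process.*, 2022. arXiv:2001.11419.

[2] M. Kilmer and C. Martin, "Factorization strategies for third-order tensors," *Linear Algebra Appl.*, 2011.

[3] L. Balzano and S. Wright, "Local convergence of an algorithm for subspace identification from partial data," *Found. Comput. Math.*, 2015.

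[4] D. Zhang and L. Balzano, "Convergence of a Grassmannian gradient descent algorithm for subspace estimation from undersampled data," arXiv:1610.00199.

[5] H. Avron, P. Maymounkov and S. Toledo, "Blendenpik: Supercharging LAPACK's least-squares solver," *SIAM J. Sci. Comput.*, 2010.

[6] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[7] A. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, 1992.

[8] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, "The gradient complexity of linear regression," *COLT*, 2020.

[9] F. Pedregosa and D. Scieur, "Acceleration through spectral density estimation," *ICML*, 2020.

[10] M. Celentano, A. Montanari and Y. Wu, "The estimation error of general first order methods," *COLT*, 2020.

[11] J. Lacotte and M. Pilanci, "Optimal randomized first-order methods for least-squares problems," *ICML*, 2020. arXiv:2002.09488.

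[12] M. Haikin, R. Zamir and M. Gavish, "Random subsets of structured deterministic frames have MANOVA spectra," *PNAS*, 2017.

[13] M. Haikin, R. Zamir and M. Gavish, "Frame moments and Welch bound with erasures," arXiv:1801.04548.

[14] B. Farrell, "Limiting empirical singular value distribution of restrictions of discrete Fourier transform matrices," *J. Fourier Anal. Appl.*, 2011.

[15] D. Kunisky, "Generic MANOVA limit theorems for products of projections," arXiv:2301.09543.

[16] T. Schramm and A. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, 2022.

[17] D. Kunisky, "Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing," arXiv preprint, 2024.

[18] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, 1948.

[19] N. Lifshitz, "Hypergraph removal lemmas via robust sharp threshold theorems," *Discrete Anal.*, 2020.

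[20] J. Tropp, "On the linear independence of spikes and sines," arXiv:0709.0517.

[21] R. Gill and B. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[22] A. Weil, "On some exponential sums," *PNAS*, 1948.

[23] D. Voiculescu, K. Dykema and A. Nica, *Free Random Variables*, AMS, 1992.

## Appendix A: Proof of Theorem IV.1

Fix a mask with $k$ observed entries. The component of $w$ in $\ker(DU)$ is independent of $Dx$, and this kernel has dimension at least $R-k$. Hence every function $\tilde w$ of the observed data satisfies

$$
\mathbb E_w\|\tilde w-w\|^2\ge R-k. \tag{3}
$$

For fixed $w$, regard the error as a multilinear polynomial in the mask:

$$
g(z)=\sum_{|S|\le J}z^Sc_S(x_S)-w .
$$

**Part (a).** Let $0<q\le p$, and expand $g(z)=\sum_{|S|\le J}\gamma_S\prod_{i\in S}(z_i-p)$. Write $\mathbb E_p$ and $\mathbb E_q$ for averages over masks at the two rates. Orthogonality gives

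$$
\mathbb E_p\|g(\delta)\|^2=\sum_S\|\gamma_S\|^2\,[p(1-p)]^{|S|},
$$

$$
\mathbb E_q\|g(p\delta/q)\|^2=\sum_S\|\gamma_S\|^2\Big[\frac{p^2(1-q)}q\Big]^{|S|}.
$$

The ratio of the two brackets is $\vartheta(q)\le1$. Therefore

$$
\mathbb E_p\|g(\delta)\|^2\ge\vartheta(q)^J\,\mathbb E_q\|g(p\delta/q)\|^2 .
$$

Now $g(p\delta/q)=\tilde w-w$, where $\tilde w=\sum_S(p/q)^{|S|}\delta^Sc_S(x_S)$ uses only observed entries. Averaging over $w$ and applying (3),

$$
\mathbb E\|\hat w-w\|^2\ge\vartheta(q)^J(R-qN).
$$

Choose $q=J\rho/(J+1-\rho)<\rho$. Then $\vartheta(q)=\frac J{J+1}\vartheta$ and $1-q/\rho=\frac{1-\rho}{J+1-\rho}$. The claim follows from $(J/(J+1))^J\ge1/e$.

**Part (b).** Write $(a)_j=a(a-1)\cdots(a-j+1)$. On masks with exactly $a$ ones, $k\le a\le m$, define

$$
g_a=\sum_{|S|\le J}\frac{(m)_{|S|}}{(a)_{|S|}}\,\delta^Sc_S(x_S)-w .
$$

Give each level the uniform probability measure. Let $T$ map functions on level $a$ to functions on level $a+1$ by averaging over the deletion of one observed entry. Its adjoint averages over the addition of one entry. For $|S|=j$,

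$$
T\delta^S=\Big(1-\frac j{a+1}\Big)\delta^S,\qquad T^*\delta^S=\Big(1-\frac j{N-a}\Big)\delta^S+\frac1{N-a}\sum_{i\in S}\delta^{S\setminus i}.
$$

The first identity gives $g_{a+1}=Tg_a$. Together, the identities show that the self-adjoint operator $T^*T$ is triangular with respect to degree. Its eigenvalues on functions of degree at most $J$ are among the numbers $(1-\frac j{a+1})(1-\frac j{N-a})$ with $j\le J$. Thus, for $k\le a<m$,

$$
\mathbb E\|g_{a+1}\|^2\ge\Big(1-\frac J{a+1}\Big)\Big(1-\frac J{N-a}\Big)\mathbb E\|g_a\|^2 .
$$

The product of these factors is $(k)_J(N-m)_J/[(m)_J(N-k)_J]$. Finally, $g_m=\hat w-w$, and (3) applies to $g_k$. ∎

## Appendix B: Proof of Theorem IV.3

Put $Y=MH/p$ and $\Gamma_{jk}=\langle Y^jw,Y^kw\rangle/R$ for $0\le j,k\le J$. For $j\ge1$, the vector $Y^jw$ is a statistic of degree at most $j$. Theorem IV.1 therefore gives

$$
a^\top(\mathbb E\Gamma)a\ge b_J\quad\text{for every }a\in\mathbb R^{J+1}\text{ with }a_0=1. \tag{4}
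$$

We next bound the variance of $\Gamma_{jk}$ for $j+k\ge1$. Given the mask, it is at most $2\|H/p\|^{2(j+k)}/R$. The conditional mean is $f/R$, where $f=\operatorname{tr}((Y^j)^\top Y^k)$.

Let $\Delta_i=f|_{\delta_i=1}-f|_{\delta_i=0}$. When $\delta_i=1$, telescoping gives

$$
|\Delta_i|\le2J\,\|H/p\|^{j+k-1}\|u_i\|^2/p .
$$

Also $\sum_i\delta_i\|u_i\|^4\le\operatorname{tr}H^2\le R\|H\|^2$. By the Efron–Stein inequality,

$$
\operatorname{Var}f\le\mathbb E\sum_i\delta_i\Delta_i^2\le4J^2RK^{4J}.
$$

Adding the two contributions,

$$
\operatorname{Var}\Gamma_{jk}\le6J^2K^{4J}/R. \tag{5}
$$

Suppose that $\lambda_{\min}(MH)\ge p/\kappa$. The CG error is $\prod_l(I-MH/\nu_l)\,w$, with at most $J$ Ritz values $\nu_l\ge p/\kappa$. It therefore equals $\sum_ja_jY^jw$ with $a_0=1$ and $\sum_j|a_j|\le(1+\kappa)^J$. Since (4) holds for all such $a$,

$$
\frac{\|w_J-w\|^2}R=a^\top\Gamma a\ge b_J-(1+\kappa)^{2J}\max_{j,k}|\Gamma_{jk}-\mathbb E\Gamma_{jk}| .
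$$

Chebyshev's inequality, (5) and a union bound prove (2).

For the last assertion, the matrix Chernoff inequalities [6] give

$$
\Pr[\lambda_{\min}(H)\le p/2]\le Re^{-p/(8\ell)}\le1/R,
$$

$$
\Pr[\|H\|\ge sp]\le R(e/s)^{sp/\ell}\le R^{1-16s}\qquad(s\ge e^2).
$$

Since $\ell\ge\rho$, we have $\vartheta\le\rho/p\le1/(16\log R)$. The condition $\vartheta^J\ge R^{-1/3}$ then forces $J=o(\log R)$. Integrating the upper tail gives $K\le8$ for large $R$. With $\kappa=2$, the right side of (2) is at most $R^{-1/3+o(1)}$. ∎

## Appendix C: Proof of Theorem IV.6

A vector $c$ supported on the observed entries and satisfying $U^\top c=0$ is a parity check for the submodule. The first lemma limits how nearly a low-degree vector with nonzero mean can be one.

**Lemma C.1.** *Suppose $\rho_J(U)\ge\lambda>0$. Let $c(\delta)\in\mathbb R^N$ be a polynomial of degree at most $J$ with $Dc=c$. Then*

$$
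\|\mathbb Ec\|^2\le V_J(\lambda)\,\mathbb E\|U^\top(c-\mathbb Ec)\|^2 .
$$

*Proof.* Put $t=p/(1-p)$ and $\chi_i=(\delta_i-p)/\sqrt{p(1-p)}$. Expand $c=\sum_{|S|\le J}\hat c_S\chi^S$ in the orthonormal products $\chi^S$. The coordinate $c_i$ vanishes when $\chi_i=-\sqrt t$, so

$$
\hat c_S(i)=\sqrt t\;\hat c_{S\cup i}(i)\qquad(i\notin S). \tag{6}
$$

Let $y_S$ and $z_S$ be the restrictions of $\hat c_S$ to $S$ and $S^c$. Define

$$
Y_j^2=\sum_{|S|=j}\|y_S\|^2,\qquad Z_j^2=\sum_{|S|=j}\|z_S\|^2,\qquad L_j^2=\sum_{|S|=j}\|U^\top\hat c_S\|^2 .
$$

Then $Z_0=\|\mathbb Ec\|$. By (6), $Z_{j-1}=\sqrt t\,Y_j$ and $Z_J=0$.

For $1\le|S|\le J$, set $\Sigma=P_{S,S}\succeq\lambda I$. From $U_SU^\top\hat c_S=\Sigma y_S+P_{S,S^c}z_S$ we obtain

$$
y_S=\Sigma^{-1}U_S\,U^\top\hat c_S-\Sigma^{-1}P_{S,S^c}\,z_S .
$$

Here $\|\Sigma^{-1}U_S\|^2\le1/\lambda$. Because $P^2=P$, we have $P_{S,S^c}P_{S^c,S}=\Sigma-\Sigma^2$, and hence $\|\Sigma^{-1}P_{S,S^c}\|^2\le(1-\lambda)/\lambda$. Minkowski's inequality gives

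$$
Z_{j-1}\le\sqrt{t/\lambda}\;L_j+\vartheta(\lambda)^{-1/2}Z_j .
$$

Iterating and applying Cauchy–Schwarz,

$$
Z_0^2\le\Big(\frac t\lambda\sum_{j=1}^J\vartheta(\lambda)^{1-j}\Big)\sum_{j=1}^JL_j^2=V_J(\lambda)\,\mathbb E\|U^\top(c-\mathbb Ec)\|^2 .\qquad∎
$$

**Lemma C.2.** *Let $U(s)$ be a smooth path of matrices with orthonormal columns, with $U(0)=U$, derivative $\dot U$ at zero, and $\rho_J(U)\ge\lambda>0$. Every scalar $\phi$ of degree at most $J$ satisfies*

$$
\Big(\frac d{ds}\Big|_{s=0}\mathbb E\,\phi(\delta,U(s)w)\Big)^2\le2V_J(\lambda)\,\|\dot U\|_F^2\;\mathbb E\,\phi(\delta,Uw)^2 .
$$

*Proof.* For $|S|\le J$, the vector $x_S$ has a nondegenerate Gaussian law that varies smoothly with $s$. Its score is square integrable, so both sides are continuous in each $c_S$ in $L^2$ of this law. By density, we may assume that the $c_S$ are polynomials.

Let $C(\delta)=\mathbb E_w[\nabla_x\phi(\delta,Uw)\,w^\top]$. The derivative equals $\langle\mathbb EC,\dot U\rangle$. Since $\phi$ does not depend on unobserved entries, each column of $C$ satisfies the hypotheses of Lemma C.1. Thus

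$$
\|\mathbb EC\|_F^2\le V_J(\lambda)\,\mathbb E\|U^\top C\|_F^2 .
$$

Gaussian integration by parts gives $U^\top C=\mathbb E_w[\phi\,(ww^\top-I)]$. For symmetric $A$, the variance of $w^\top Aw$ is $2\|A\|_F^2$. By Cauchy–Schwarz, $\|U^\top C\|_F^2\le2\,\mathbb E_w\phi^2$, which proves the lemma. ∎

*Proof of Theorem IV.6.* All singular values of $U+\Theta$ are at least one. Hence $U_\Theta$ is its Frobenius projection onto the convex unit ball of the operator norm. This projection is 1-Lipschitz, so $\|\partial_aU_\Theta\|_F\le1$ in each coordinate direction $E_a$.

Let $\theta_a$ and $\xi_a$ be the coordinates of $\Theta$ and $\Xi$. Put $m_a=\mathbb E[\xi_a\mid\Theta]$ and $s_a=\mathbb E[\xi_a^2\mid\Theta]^{1/2}$. Lemma C.2 gives $|\partial_am_a|\le\sqrt{2V_J(\lambda)}\,s_a$.

Let $\omega_a=(h^2-\theta_a^2)/2$, which vanishes at $\theta_a=\pm h$. Integration by parts gives $\mathbb E[\theta_am_a]=\mathbb E[\omega_a\,\partial_am_a]$. Therefore

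$$
\mathbb E[2\theta_a\xi_a-\xi_a^2]\le\mathbb E\big[2\omega_a\sqrt{2V_J(\lambda)}\,s_a-s_a^2\big]\le2V_J(\lambda)\,\mathbb E\omega_a^2=\tfrac4{15}V_J(\lambda)h^4 .
$$

Sum over $a$ and substitute $h^2=3\epsilon/n$. The total decrease is at most $\frac{12}5V_J(\lambda)\epsilon^2/n$. ∎

## Appendix D: Proof of Theorem V.2

Put

$$
A=\frac{D-pI}{\sqrt{p(1-p)}},\qquad B=\frac{P-\rho I}{\sqrt{\rho(1-\rho)}} .
$$

Their operator norms are bounded. They satisfy $A^2=I+\alpha A$ and $B^2=I+\beta B$, for constants $\alpha$ and $\beta$.

**Lemma D.1.** *Along a spread sequence, $N^{-1}\mathbb E\operatorname{tr}X\to0$ for every fixed nonempty alternating word $X$ in $A$ and $B$.*

*Proof.* Let $W_s=(BA)^{s-1}B$. Since $A$ is diagonal, bounded and centered, it suffices to show that $\max_{i,j}\mathbb EW_s(i,j)^2\to0$. We prove this by induction on $s$, uniformly over all ways of replacing a deterministic set of the diagonal entries $a_k$ of $A$ by zero. The case $s=1$ is the hypothesis.

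Let the superscript $(k)$ mean that $a_k$ is set to zero. Telescoping gives

$$
W_{s+1}(i,j)=\sum_kB_{ik}a_kW_s^{(k)}(k,j)+\sum_{b=1}^{s-1}\sum_kB_{ik}a_k^2\,W_b^{(k)}(k,k)\,W_{s-b}(k,j).
$$

In the first sum, each orthonormal product $\chi^S$ arises from at most $s$ values of $k$. Its second moment is thus at most $s\sum_kB_{ik}^2\,\mathbb EW_s^{(k)}(k,j)^2$.

By Cauchy–Schwarz and the bound on $\|W_{s-b}\|$, the $b$th remaining sum has second moment $O\big(\sum_kB_{ik}^2\,\mathbb EW_b^{(k)}(k,k)^2\big)$. Both bounds tend to zero by induction. ∎

**Part (a), upper bound.** Let $Q_0=I$, and for $j\ge1$ let $X_j=(AB)^{j-1}A$ and $Q_j=U^\top X_jU$. Repeated use of the quadratic relations writes $X_jX_k$ as $1_{j=k}I$ plus a combination of nonempty alternating words.

Substitute $P=\rho I+\sqrt{\rho(1-\rho)}B$ into $\operatorname{tr}(PX_jPX_k)$ and $\operatorname{tr}(PX_j)$. Cyclicity of the trace and Lemma D.1 give

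$$
\big(R^{-1}\mathbb E\operatorname{tr}Q_jQ_k\big)_{0\le j,k\le J}\to\operatorname{diag}(1,\rho,\dots,\rho). \tag{7}
$$

Since $D^2=D$, $P^2=P$ and $PU=U$, we have $Q_j=q_j(H)$ for a polynomial $q_j$ of degree at most $j$ that depends only on $p$ and $\rho$. Setting $D=0$ gives $q_j(0)^2=\rho\,\vartheta^{-j}/(1-\rho)$ for $j\ge1$. Define

$$
\pi_J=\frac{1+\rho^{-1}\sum_{j=1}^Jq_j(0)\,q_j}{1+V_J}.
$$

Then $\pi_J(0)=1$. Using (7) and $H=pI+\sqrt{p(1-p)}\,Q_1$, we find

$$
\frac{\mathbb E\|\pi_J(H)\|_F^2}R\to\frac1{1+V_J},\qquad\frac{\mathbb E\operatorname{tr}[(I-H)\pi_J(H)]}R\to\frac1{1+V_J}. \tag{8}
$$

Write $\pi_J(z)=1-z\psi_J(z)$. The solver $\hat w=\psi_J(H)U^\top Dx$ has degree at most $J$ and satisfies $w-\hat w=\pi_J(H)w$.

**Part (a), lower bound.** Let $\lambda=\rho_J(U)$, which tends to $\rho$. As in Lemma C.2, we may assume that $\hat w$ is polynomial in $x$.

For a unit vector $y\in\mathbb R^R$, put $c=\mathbb E_w\nabla_x\langle y,\hat w\rangle$ and $a=\|U^\top\mathbb Ec\|\le\|\mathbb Ec\|$. Integration by parts gives $\mathbb E_w[\langle y,\hat w-w\rangle w]=U^\top c-y$. Bessel's inequality and Lemma C.1 then yield

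$$
\mathbb E\langle y,\hat w-w\rangle^2\ge\mathbb E\|U^\top c-y\|^2\ge(1-a)^2+\frac{a^2}{V_J(\lambda)}\ge\frac1{1+V_J(\lambda)} .
$$

Sum over an orthonormal basis of vectors $y$.

**Part (b).** Lemma D.1 says that $D$ and $P$ are asymptotically free. By the formula for two free projections [23, Example 3.6.7], also stated in [15, Sec. 1], the mean spectral law of $H$ tends to a law $\mu$ with infinite support in $[\lambda_-,1]$.

By (5), each fixed moment $w^\top H^kw/R$ converges in probability to the corresponding moment of $\mu$. The CG error polynomial minimizes $w^\top H\pi(H)^2w$ subject to $\pi(0)=1$ and $\deg\pi\le J$. The limiting quadratic problem is strictly convex, so this polynomial converges in probability to its minimizer $\pi_*$. The limiting error is

$$
\int\pi_*^2\,d\mu\le\frac1{\lambda_-}\int z\,\pi_*^2\,d\mu\le\frac1{\lambda_-}\int\pi_J^2\,d\mu\le\frac{\vartheta^J}{\lambda_-}.
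$$

**Part (c).** The upper bound follows from Theorem IV.6, the strict inequality in (1), and $\rho_J(U)\to\rho$.

For the lower bound, pair an accurate residual with a crude estimate of the weights. Let $\pi=\pi_{J-2}$ and

$$
G=D-DU\psi_{J-2}(H)U^\top D,\qquad\Xi_0=\Pi_{\mathcal T}\big[(Gx)(U^\top Dx)^\top\big].
$$

Then $\Xi_0$ has degree at most $J$, and $GU=DU\pi(H)$.

Let $\mathsf d$ be the divergence of $\Theta\mapsto\mathbb E[\Xi_0\mid\Theta]$ at zero, and let $\mathsf s$ be the value of $\mathbb E\|\Xi_0\|_F^2$ at $\Theta=0$. Put $v=\epsilon/n$. For a constant $\zeta$, the step $\Xi=\zeta v\,\Xi_0$ satisfies

$$
\epsilon-\mathbb E\|\Theta-\Xi\|_F^2=v^2\big(2\zeta\mathsf d-\zeta^2\mathsf s+o(1)\big)\qquad(h\to0). \tag{9}
$$

*Bounding $\mathsf s$.* Elements of $\mathcal T$ are block diagonal in the Fourier domain. Hence, for $y\in\mathbb R^N$ and $z\in\mathbb R^R$ with unitary Fourier blocks $\bar y_k$ and $\bar z_k$,

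$$
\sum_a(y^\top E_az)^2=\|\Pi_{\mathcal T}(yz^\top)\|_F^2\le\sum_k\|\bar y_k\|^2\|\bar z_k\|^2. \tag{10}
$$

Take $y=DU\pi(H)w$ and $z=Hw$. Given the mask, both are centered Gaussian, and $\mathbb E_w\|\bar z_k\|^2\le r$. Every centered Gaussian vector $g$ satisfies $\mathbb E\|g\|^4\le3(\mathbb E\|g\|^2)^2$. By Cauchy–Schwarz, (8) and (1), for large $d_3$,

$$
\mathsf s\le3r\,\mathbb E\|\pi(H)\|_F^2\le\bar{\mathsf s}:=3rR\,\vartheta^{J-2}.
$$

*Bounding $\mathsf d$.* The derivative of $U_\Theta U_\Theta^\top$ at zero along $E_a$ is $E_aU^\top+UE_a^\top$. Thus

$$
\mathsf d=\sum_a\mathbb E\operatorname{tr}\big[E_a^\top G\,(E_aU^\top+UE_a^\top)\,DU\big].
$$

The standard orthonormal basis of all block-circulant $N\times R$ matrices satisfies $\sum EE^\top=rI$. Projecting it onto $\mathcal T$, by left multiplication with $I-P$, shows that $\sum_aE_aE_a^\top=r(I-P)$.

Split the last $D$ in the trace as $pI+(D-pI)$. The first part contributes

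$$
pr\,\mathbb E\operatorname{tr}[(I-P)G]=pr\Big((p-\rho)N+\mathbb E\operatorname{tr}[(I-H)\pi(H)]\Big).
$$

The second part contributes $\sum_i\mathbb E[(\delta_i-p)\operatorname{tr}(GM_i)]$, where

$$
M_i=\sum_a(E_au_i+UE_a^\top e_i)(E_au_i)^\top .
$$

All Fourier blocks of $e_i$ and $u_i$ have norm at most $d_3^{-1/2}$. By (10) and Cauchy–Schwarz, $\|M_i\|\le2/d_3$. Changing $\delta_i$ changes $G$ by a matrix whose nuclear norm is bounded in terms of $p$, $\rho$ and $J$. The second contribution is therefore $O(N/d_3)=O(1)$.

The second limit in (8) is positive, so $\mathsf d\ge pr(p-\rho)N$ for large $d_3$. Choose $\zeta=\mathsf d/\bar{\mathsf s}$ in (9). Since $rN\ge n$,

$$
2\zeta\mathsf d-\zeta^2\mathsf s\ge\frac{\mathsf d^2}{\bar{\mathsf s}}\ge\frac{p^2(p-\rho)^2}{3\rho}\,n\,\vartheta^{2-J}.
$$

Replacing 3 by 4 absorbs the $o(1)$ term for small $h$. ∎
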